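# Cutting Plane Algorithms for Minimum Cost Submodular Flow with Real Capacities

Claude

*Autonomous unpublished manuscript*

This paper gives two exact Las Vegas algorithms for submodular flow with integer costs and arbitrary real capacities and function values. All bounds are expectations and count oracle calls and arithmetic operations. Let $n$ be the number of nodes and $C$ the largest absolute cost.

The first algorithm runs the greedy algorithm $O(n\log(nC))$ times. For a function that is submodular on all subsets and is evaluated in time $\mathrm{EO}$, it takes $O((n^2\,\mathrm{EO}+n^{\omega+1})\log(nC))$ time, where $\omega<2.38$ is the matrix multiplication exponent. For a crossing family with a given base and an exchange capacity oracle of running time $h$, it takes $O((n^3h+n^{\omega+1})\log(nC))$ time. This improves the $O(n^4h\log(nC))$ bound of Iwata, McCormick and Shigeno. The algorithm extends to approximate optimization of separable convex costs with bounded slopes.

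The second algorithm is for a function $f$ that is submodular on all subsets, and its bounds depend on $n$ alone. It makes $O(n^2\log^2 n)$ calls to a routine that minimizes $f$ minus an arbitrary modular function, together with $O(n^2\log n)$ evaluations and polynomially many other operations.

## 1. Introduction

In the submodular flow model of Edmonds and Giles [5], the vector of net outflows at the nodes must lie in the base polyhedron of a submodular function $f$. Network flows, polymatroid intersection and several connectivity problems all fit this model; see [9].

We write $n\ge2$ for the number of nodes, $C\ge 1$ for a bound on the absolute values of the integer costs, and $U$ for a bound on the other data when these are integers. We write $h$ for the time to compute an exchange capacity and $\mathrm{EO}$ for the time to evaluate $f$. Arithmetic on real numbers has unit cost. This includes square roots and, outside Section 4, rounding to an integer. We do not analyze bit lengths.

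Cost scaling algorithms have running times that do not depend on the capacities or on the values of $f$. The first is due to Cunningham and Frank [3]. Iwata, McCormick and Shigeno obtained $O(n^4h\log C)$ by a primal-dual method [13] and $O(n^4h\log(nC))$ by cycle canceling [14]. Capacity scaling gives $O(n^4h\log U)$ [7]. Strongly polynomial algorithms began with [8, 10], and [7, 13, 14] reach $O(n^6h\log n)$.

Cutting plane methods need far fewer oracle calls. For integer data, Lee, Sidford and Wong [17] obtained $O(n^2\log(nCU)\,\mathrm{EO}+n^3\log^{O(1)}(nCU))$. The dependence on $U$ comes from the accuracy needed before rounding. The exact oracle algorithm of Dadush, Végh and Zambelli [4] also depends on the right-hand sides.

Ene and Nguyen [6] recently removed this dependence for submodular function minimization, using $O(n^2\log n)$ evaluations. Putting their algorithm into scaled steepest descent [19] finds optimal node potentials with $O(n^3\log n\log(nC))$ evaluations. Jiang's method for integral minimizers [15] also uses a cubic number. We know of no published subcubic bound for submodular flow that is independent of $U$.

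Section 3 gives such a bound. With $O(n\log(nC))$ greedy computations we find an optimal potential and an exact optimal flow. When $f$ is submodular on all subsets, this means $O(n^2\log(nC))$ evaluations. For polynomially bounded costs it matches the count that [6] needs for a single minimization. In the crossing family setting of [14] it means $O(n^3\log(nC))$ exchange capacities. The remaining work is $O(n^{\omega+1}\log(nC))$. For integer data with small $U$ we do not improve on [17].

The key idea is to query potentials whose differences stay away from the integers. At such a point, a subgradient separates every integral optimum with a margin of $1/\mathrm{poly}(n)$, whatever the capacities are.

Section 4 removes $C$ as well, using a stronger oracle. An exchange capacity is found in general by minimizing $f-x$ for a base $x$, and the strongly polynomial algorithms above do this $O(n^6\log n)$ times. Suppose that $f$ is submodular on all subsets and that the minimization routine accepts any vector $x$ and returns the smallest minimizer. Then $O(n^2\log^2n)$ calls suffice. The other work is polynomial in $n$, and we do not optimize it.

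Finally, Section 5 carries the first algorithm over to separable convex costs.

## 2. Submodular Flow

Let $\mathcal F\subseteq2^V$ be a crossing family containing $\emptyset$ and $V$. Let $f:\mathcal F\to\mathbf R$ be submodular on crossing pairs, with $f(\emptyset)=f(V)=0$. We assume that the *base polyhedron*
$$\mathrm B(f)=\{x\in\mathbf R^V\mid x(V)=0,\ x(X)\le f(X)\text{ for }X\in\mathcal F\}$$
is nonempty. The function $X\mapsto\sup\{x(X)\mid x\in\mathrm B(f)\}$ defines the same polyhedron and is submodular on all pairs of subsets [9]. From now on $f$ denotes this function, which may take the value $+\infty$. Translates, faces and nonempty intersections with boxes of base polyhedra are again base polyhedra [9].

For a base $x$, the *slack* of $X$ is $e_x(X)=f(X)-x(X)$, and $X$ is *tight* if its slack is zero. Slacks are nonnegative and submodular, so
$$e_x(X\cap Y)\le e_x(X)+e_x(Y),\qquad e_x(X\cup Y)\le e_x(X)+e_x(Y).\tag{1}$$
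The *exchange capacity* is
$$\tilde r(x,v,w)=\max\{\alpha\mid x+\alpha(\chi_v-\chi_w)\in\mathrm B(f)\}=\min\{e_x(X)\mid v\in X,\ w\notin X\}.$$
By (1), $e_x(S)\le\sum_{v\in S,\,w\notin S}\tilde r(x,v,w)$ for every $S$.

Let $(V,A)$ be a directed graph without loops or parallel arcs, with real bounds $l\le u$ and integer costs $c$. Let $\partial\varphi(v)$ be the net outflow of $\varphi$ at $v$. The problem is
$$\text{minimize } c^\top\varphi\quad\text{subject to}\quad l\le\varphi\le u,\quad\partial\varphi\in\mathrm B(f).$$

The *auxiliary network* of a feasible flow has the usual residual arcs. It also has a *jumping arc* $(w,v)$ of cost zero and capacity $\tilde r(\partial\varphi,v,w)$ whenever this capacity is positive.

For a potential $p\in\mathbf R^V$, the reduced cost of $a=(v,w)$ is $c_p(a)=c(a)+p(v)-p(w)$. The *level sets* of $p$ are the sets $\{v\mid p(v)>\theta\}$. A vector $\varphi$ with $l\le\varphi\le u$ is *complementary* to $p$ if $c_p(a)>0$ implies $\varphi(a)=l(a)$ and $c_p(a)<0$ implies $\varphi(a)=u(a)$. A potential is *optimal* if it minimizes
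$$\Phi(p)=\sup\{p^\top(b-\partial\varphi)-c^\top\varphi\mid b\in\mathrm B(f),\ l\le\varphi\le u\}.$$

**Theorem 2.1 ([9]).** *A feasible flow $\varphi$ is optimal if and only if its auxiliary network has no negative cycle. For a feasible $\varphi$ and a potential $p$, the following are equivalent:*

- *both are optimal;*
- *all auxiliary arcs have nonnegative reduced cost;*
- *$\varphi$ is complementary to $p$ and all level sets of $p$ are tight for $\partial\varphi$.* ∎

Shortest path distances show that a feasible instance has an integral optimal potential in $[0,(n-1)C]^V$.

Join one node to every other node in both directions by *artificial arcs* with bounds $[0,\infty)$ and cost $nC$. The new instance is feasible and has an optimum. If the old one is feasible, the potential just mentioned gives all artificial arcs positive reduced cost, so no optimal flow uses them. We therefore work with the new instance, and let $C$ and $m\le2n^2$ denote its cost bound and number of arcs.

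A *chain computation* takes an ordered partition $(V_1,\dots,V_k)$ of $V$. It returns the values of $f$ on the sets $X_i=V_1\cup\dots\cup V_i$ if all are finite. Otherwise it returns nodes $v,w$, with $v$ in an earlier part than $w$, such that $\chi_v-\chi_w$ is a recession direction of $\mathrm B(f)$. This is the work of one run of the greedy algorithm, and we denote its time by $T$.

If the given function is submodular on all subsets, then $T=O(n\,\mathrm{EO})$. For a crossing family with a given base, the next standard lemma gives $T=O(n^2h)$.

**Lemma 2.2.** *Start from a base $x$. For $i=1,\dots,k$, for each $v\in V_i$ in turn, and for each $w\notin X_i$, add $\tilde r(x,v,w)(\chi_v-\chi_w)$ to $x$. Unless an infinite capacity occurs, all $X_i$ are tight at the end.*

**Proof.** Suppose that $X_{i-1}$ is tight. Later exchanges do not touch it. While $v$ is being raised, tight sets containing $v$ stay tight. So when $v$ is finished, the smallest tight set containing $v$ lies in $X_i$. It stays tight during round $i$, which lowers only nodes outside $X_i$. The union of these sets and $X_{i-1}$ is $X_i$. ∎

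For a feasible flow $\varphi$, an arc is *free* if $l(a)<\varphi(a)<u(a)$. The *atoms* of $\varphi$ are the classes of nodes that no tight set separates. They are the successive differences of any maximal chain of tight sets.

If the free arcs contain an undirected cycle after the atoms are shrunk, then $\varphi$ can be moved slightly in both directions along it. Hence at a vertex of the feasible region, the free arcs form a forest on the atoms. Here and below, loops and pairs of parallel edges count as cycles.

## 3. A Fast Cutting Plane Algorithm

### 3.1. Overview

Let $\Pi$ be the set of integral optimal potentials in $[0,nC]^V$. We run a cutting plane method whose polytope always contains a small cube around each point of $\Pi$. This bounds the number of cuts.

To preserve the cubes, we move the query point slightly so that its differences avoid the integers. This can fail for a pair $v,w$ only when the polytope is thin in the direction $\chi_v-\chi_w$. In that case we know $p^*(v)-p^*(w)$ for all $p^*\in\Pi$, and we put $v$ and $w$ in one group. A random perturbation of the costs then lets us read the flow off the final potential.

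Deducing an integral equation from a thin direction goes back to Grötschel, Lovász and Schrijver [11] and is central in [15]. Keeping one polytope through all contractions is the approach of Ene and Nguyen [6], who find their contractions from primal certificates. The margin in Lemma 3.3 makes such certificates unnecessary and allows general integer costs.

### 3.2. The Volumetric Method

Vaidya's method in $\mathbf R^k$ keeps a polytope $K=\{y\mid a_i^\top y\le\beta_i,\ i=1,\dots,M\}$ with $M=O(k)$, and an interior point $z$. Initially $K$ is a simplex containing a given cube $[-R,R]^k$. Put
$$\hat a_i=\frac{a_i}{\beta_i-a_i^\top z},\qquad H=\sum_i\hat a_i\hat a_i^\top,\qquad\sigma(s)=\sqrt{s^\top H^{-1}s}.$$
The method repeatedly asks for a nonzero vector $s$ and *cuts* with it.

**Lemma 3.1 ([23], see also [1]).** *The method has the following properties, where $\kappa\ge1$ is a constant.*

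(a) *A cut with $s$ adds an inequality $s^\top y\le\beta$ with $\beta\ge s^\top z+\sigma(s)$. All other changes to $K$ delete inequalities.*

(b) *Whenever a cut is requested, $|s^\top(y-z)|\le\kappa k\,\sigma(s)$ for all $y\in K$ and all $s$.*

(c) *As long as some ball of radius $r$ in the cube satisfies all inequalities added so far, there have been $O(k\log(2kR/r))$ cuts and deletions. Each takes $O(k^\omega)$ operations.* ∎

Part (b) is the usual rounding property, and we recall the reason. At the volumetric center $z_0$, with leverage scores $\lambda_i$, the gradient vanishes. This gives $\sum_i\lambda_i(\beta_i-a_i^\top y)/(\beta_i-a_i^\top z_0)=k$. A cut is requested only when all $\lambda_i=\Omega(1)$, and the slacks at $z$ are within constant factors of those at $z_0$. So the ratios of the slacks at $y\in K$ to those at $z$ sum to $O(k)$, and $\|y-z\|_H=O(k)$.

### 3.3. Cuts with a Margin

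Given a potential $p$, make a chain computation for its level sets, and define a vector $s(p)$ as follows.

- If the computation returns a pair $v,w$, or if an artificial arc $(w,v)$ has negative reduced cost, put $s(p)=\chi_v-\chi_w$. Every optimal $p^*$ then satisfies $p^*(v)-p^*(w)<p(v)-p(w)$.
- Otherwise put $s(p)=b-\partial\varphi$, where $\varphi$ is complementary to $p$ and $b$ is a base for which all level sets of $p$ are tight. This is a subgradient of $\Phi$ at $p$.

The entries of $s(p)$ sum to zero. The next lemma is a form of the L-convexity of $\Phi$ [19]. We prove it directly.

**Lemma 3.2.** *If $p^*$ is optimal and $S$ is a level set of $p^*-p$, then $s=s(p)$ satisfies $s(S)\le0$.*

**Proof.** In the first case, $S$ contains $w$ if it contains $v$.

In the second case, let $\varphi^*$ be an optimal flow and $x=\partial\varphi^*$. An arc $a$ leaving $S$ has $c_{p^*}(a)>c_p(a)$, so $\varphi^*(a)\le\varphi(a)$. The reverse holds for an arc entering $S$. Hence $x(S)\le\partial\varphi(S)$, and it remains to show $b(S)\le x(S)$.

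Let $S=\{v\mid p^*(v)-p(v)>\theta\}$, and let $p_1>\dots>p_k$ be the values of $p$. Put $P_0=\emptyset$ and
$$P_i=\{v\mid p(v)\ge p_i\},\qquad Q_i=\{v\mid p^*(v)>\theta+p_i\},$$
$$Y_i=P_i\cap Q_i,\qquad Y_i'=P_{i-1}\cap Q_i.$$
The $P_i$ are tight for $b$. The $Q_i$ are increasing and tight for $x$. In particular, $f$ is finite on all these sets. Since $S$ is the disjoint union of the sets $Y_i-Y_i'$,
$$b(S)-x(S)=\sum_{i=1}^k\bigl(e_x(Y_i)-e_x(Y_i')\bigr)+\sum_{i=1}^k\bigl(e_b(Y_i')-e_b(Y_i)\bigr).$$
We have $Y_i'=Y_i\cap P_{i-1}$, so each term of the second sum is nonpositive by (1). For $i<k$ we have $Y_i=Y_{i+1}'\cap Q_i$, so $e_x(Y_i)\le e_x(Y_{i+1}')$. Finally, $Y_k=Q_k$ is tight for $x$. Thus the first sum is nonpositive too. ∎

The algorithm keeps a partition of $V$ into *groups*. Each group has a representative, and each node $v$ has a known integer offset $o(v)$ such that
$$p^*(v)=p^*(\mathrm{rep}(v))+o(v)\qquad\text{for all }p^*\in\Pi.\tag{2}$$
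Call $z'\in\mathbf R^V$ *$\gamma$-generic* if $z'(v)-z'(w)$ has distance at least $\gamma$ from every integer for all distinct representatives $v,w$. Its *lift* is the potential $p(v)=z'(\mathrm{rep}(v))+o(v)$.

Let $\bar s$ be the vector that carries the sum of $s(p)$ over each group at the representative of that group, and is zero elsewhere. Nodes with equal values of $p$ lie in one group. So $\bar s$ is obtained from the chain computation in $O(n^2)$ further time, without finding $b$ itself.

**Lemma 3.3.** *Let $p$ be the lift of a $\gamma$-generic point $z'$. Then every $p^*\in\Pi$ satisfies*
$$\bar s^\top(p^*-z')\le-\frac\gamma2\|\bar s\|_1 .$$
*If $\bar s=0$, then $p$ is optimal.*

**Proof.** Let $s=s(p)$ and $d=p^*-p$. By (2), $d$ is constant on each group, so $\bar s^\top(p^*-z')=s^\top d$. Since $p^*$ is integral, the values of $d$ on different groups differ by at least $\gamma$. Let these values be $d_1>\dots>d_k$, and put $S_i=\{v\mid d(v)\ge d_i\}$. By Lemma 3.2,
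$$s^\top d=\sum_{i<k}(d_i-d_{i+1})\,s(S_i)\le-\gamma\sum_{i<k}|s(S_i)|.$$
The group sums are the numbers $s(S_i)-s(S_{i-1})$, where $s(S_0)=s(S_k)=0$. Hence $\|\bar s\|_1\le2\sum_{i<k}|s(S_i)|$, which proves the inequality.

In the first case of the definition of $s(p)$ we have $d(v)<d(w)$, so $v$ and $w$ lie in different groups and $\bar s\ne0$. Thus if $\bar s=0$, then $s$ is a subgradient and $\Phi(p^*)\ge\Phi(p)+s^\top d=\Phi(p)$. ∎

### 3.4. Finding an Optimal Potential

**Lemma 3.4.** *There is $\gamma=\Theta(n^{-5})$ with the following property. If $\sigma(\chi_v-\chi_w)\ge1/(3\kappa n)$ for all distinct representatives $v,w$, then a $\gamma$-generic $z'$ with $\|z'-z\|_H\le1$ can be found in expected time $O(n^\omega)$.*

**Proof.** Put
$$z'=z+\frac1M\,H^{-1}\sum_{i=1}^M\xi_i\hat a_i ,$$
where the $\xi_i$ are independent and uniform on an evenly spaced grid from $-1$ to $1$. The matrix with entries $\hat a_i^\top H^{-1}\hat a_j$ is an orthogonal projection, so $\|z'-z\|_H\le\|\xi\|_2/M\le1$. Take the grid fine enough that one step in one $\xi_i$ changes each difference $z'(v)-z'(w)$ by at most $\gamma$.

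Fix two representatives $v,w$. The coefficients of the $\xi_i$ in $z'(v)-z'(w)$ have Euclidean norm $\sigma(\chi_v-\chi_w)/M$. So one of them has absolute value $\lambda=\Omega(n^{-5/2})$.

Fix the other $\xi_i$. The difference is then uniform on an arithmetic progression of total length $2\lambda$ and step $\delta\le\gamma$. At most $(2\lambda+2)\cdot3\gamma/\delta$ of its more than $2\lambda/\delta$ terms are within $\gamma$ of an integer. So this pair fails with probability at most $3\gamma(1+1/\lambda)$.

For a suitable $\gamma=\Theta(n^{-5})$, all pairs succeed with probability at least $1/2$. We repeat until they do. ∎

**Algorithm Potential**

**Step 0:** Start the volumetric method in $\mathbf R^V$ with $R=nC+1$. Make each node its own group.

**Step 1:** While two representatives $v,w$ have $\sigma(\chi_v-\chi_w)<1/(3\kappa n)$, merge their groups. Update the offsets, using the integer nearest to $z(v)-z(w)$ as the difference between $v$ and $w$.

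**Step 2:** Find $z'$ by Lemma 3.4. Compute its lift $p$ and the vector $\bar s$.

**Step 3:** If $\bar s=0$, return $p$. Otherwise cut with $\bar s$ and go to Step 1.

**Theorem 3.5.** *Algorithm Potential returns an optimal potential after $O(n\log(nC))$ chain computations and $O(n^{\omega+1}\log(nC))$ expected further operations.*

**Proof.** We show by induction that (2) holds, and that all added inequalities are satisfied by every $y$ with $\|y-p^*\|_\infty\le\gamma/2$ for some $p^*\in\Pi$.

At a merge, $\Pi\subseteq K$. By Lemma 3.1(b), the integer $p^*(v)-p^*(w)$ is within $1/3$ of $z(v)-z(w)$. So (2) is preserved.

At a cut, Lemma 3.3 gives
$$\bar s^\top y\le\bar s^\top p^*+\tfrac\gamma2\|\bar s\|_1\le\bar s^\top z'\le\bar s^\top z+\sigma(\bar s).$$
So $y$ satisfies the new inequality by Lemma 3.1(a).

Since $\Pi\ne\emptyset$, Lemma 3.1(c) bounds the number of cuts by $O(n\log(nC))$. The returned potential is optimal by Lemma 3.3. ∎

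### 3.5. Recovering the Flow

For a nonempty set $\Pi'$ of optimal potentials, define an undirected graph $\Gamma(\Pi')$. Keep the arcs with $l(a)<u(a)$ whose reduced cost is zero for every member of $\Pi'$. Then identify nodes that have equal potential in every member of $\Pi'$.

By Theorem 2.1, all optimal flows agree on the arcs that are not kept. They also have the same net outflow from each identified class, since such a class is a difference of two sets formed from level sets by unions and intersections. Hence if $\Gamma(\Pi')$ is a forest, the optimal flow is unique.

Let $p$ be the output of Algorithm Potential. An integral difference $p(v)-p(w)$ occurs only within a group, where it agrees with all of $\Pi$. So $\Gamma(\{p\})$ arises from $\Gamma(\Pi)$ by deleting edges and splitting nodes. If $\Gamma(\Pi)$ is a forest, then so is $\Gamma(\{p\})$. The last chain computation then gives the optimal flow in $O(n^2)$ time, working inward from the leaves.

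We obtain a forest by perturbing the costs. Put
$$N=2nm,\qquad L=n(N+n)+1,\qquad C'=LC+N+n,$$
and let $\mathcal C_j$ be the set of integer vectors $c'$ with $\|c'-Lc\|_\infty\le j$.

For $c'\in\mathcal C_{N+n}$, the artificial arcs still have positive cost. Also, a simple cycle that is negative for $c$ is negative for $c'$. So a flow that is optimal for $c'$ is optimal for $c$. Call $c'$ *good* if $\Gamma(\Pi)$ is a forest, where $\Pi$ is taken for the costs $c'$ and the bound $C'$.

The next statement is an isolation lemma in the sense of Mulmuley, Vazirani and Vazirani [18]. The proof by injection follows Ta-Shma [21].

**Lemma 3.6.** *At least half of the vectors in $\mathcal C_{N+n}$ are good.*

**Proof.** Let $\varphi$ be a vertex of the feasible region. Its free arcs form a forest on its atoms, and we call the components of this forest *trees*. A *ranking* is a function $\rho:V\to\{0,\dots,n-1\}$ whose level sets form a maximal chain of tight sets. It is constant on atoms and orders them linearly.

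A *type* $t$ is a vertex $\varphi$ together with the orders that some ranking induces on the atoms of each tree. Fix one such ranking $\rho_t$ for each type. For $a=(v,w)$ put
$$g_t(a)=\varepsilon(a)-\rho_t(v)+\rho_t(w),$$
where $\varepsilon(a)$ is $0$ if $a$ is free, $1$ if $\varphi(a)=l(a)$, and $-1$ otherwise. Then $\|g_t\|_\infty\le n$.

For each $d\in\mathcal C_N$, choose an optimal vertex $\varphi$ and an integral optimal potential $p$ in $[0,(n-1)(C'-n)]^V$. Extend the level sets of $p$ to a maximal chain of tight sets, and let $t$ be the resulting type. Put
$$d'=d+g_t\in\mathcal C_{N+n},\qquad p'=p+\rho_t .$$

We claim that $d'$ is good. We have $d'_{p'}(a)=d_p(a)+\varepsilon(a)$. So in the auxiliary network of $\varphi$, the free arcs and the jumping arcs inside an atom have reduced cost zero, and every other arc has reduced cost at least $1$.

Thus $\varphi$ and $p'$ are optimal for $d'$. So is the potential obtained from $p'$ by adding $1$ on any one tree. All these potentials lie in $\Pi$, so $\Gamma(\Pi)$ identifies no nodes of different trees. Inside a tree, $\rho_t$ refines the order given by $p$, so $p'$ takes distinct values on distinct atoms. Finally, every edge of $\Gamma(\Pi)$ is a free arc. Hence $\Gamma(\Pi)$ is a forest.

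The map $d\mapsto d'$ is injective. Indeed, $d'$ determines $\varphi$ as its unique optimal flow. The free arcs then determine $p'$ on each tree up to a constant. This gives the orders, hence $t$, and hence $d=d'-g_t$.

The fraction of good vectors is therefore at least
$$\Bigl(\frac{2N+1}{2N+2n+1}\Bigr)^m\ge1-\frac{mn}N=\frac12 .\qquad∎$$

We draw $c'$ uniformly from $\mathcal C_{N+n}$, run Algorithm Potential, and repeat until $\Gamma(\{p\})$ is a forest. The expected number of runs is at most two, and $\log(nC')=O(\log(nC))$. This proves the main theorem.

**Theorem 3.7.** *For integer costs and arbitrary real bounds and function values, a Las Vegas algorithm finds an optimal submodular flow, or shows that no feasible flow exists, in expected time $O((nT+n^{\omega+1})\log(nC))$. In particular, the expected time is*

(a) *$O((n^2\,\mathrm{EO}+n^{\omega+1})\log(nC))$ if $f:2^V\to\mathbf R$ is submodular and is given by an evaluation oracle;*

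(b) *$O((n^3h+n^{\omega+1})\log(nC))$ for a crossing family with a given base and an exchange capacity oracle.* ∎

## 4. Strongly Polynomial Bounds

In this section $f:2^V\to\mathbf R$ is submodular. A *minimization* takes any $x\in\mathbf R^V$ and returns the minimum of $f(X)-x(X)$ and its smallest minimizer. We may require $X$ to contain one given node and to avoid another. This amounts to making two entries of $x$ large in absolute value.

The algorithm approximates the optimal boundary and finds the pairs whose exchange capacity must be positive at the optimum. These play the role of the abundant arcs of Orlin [20] and the implications of Iwata, Fleischer and Fujishige [12].

To skip scales, it guesses that a central linear order consistent with the known pairs has tight level sets. A wrong guess gives a cut through the center of the order polytope, as in sorting with partial information [16]. So only $O(n\log n)$ guesses can be wrong.

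### 4.1. Proximity

Replace the cost of the $i$-th arc by $2^mc(a_i)+2^{i-1}$. An optimum for the new costs is optimal for the old ones, and no nontrivial $\{0,\pm1\}$-combination of the new costs vanishes. For any base polyhedron $B$, the free arcs of an optimal flow therefore form a forest on its atoms. Applying this to a relative interior point of the optimal face shows that the optimal flow is unique.

Let $x^B$ be the boundary of this flow, and put $x^*=x^{\mathrm B(f)}$. On $Z=\{y\mid y(V)=0\}$, let $\varphi_y$ be the cheapest flow with boundary $y$, and let $\psi(y)$ be its cost. The function $\psi$ is finite and convex.

The next lemma is a network version of the sensitivity theorem in [2].

**Lemma 4.1.** *For $q\in Z$, the optimal flows for $B$ and $B+q$ differ by at most $\|q\|_1$ on each arc, and $\|x^{B+q}-x^B\|_1\le n\|q\|_1$.*

**Proof.** The optimal flow for $B+tq$ is continuous and piecewise linear in $t\in[0,1]$. Inside a piece, the tight constraints do not change. There the derivative is supported on the forest of free arcs and has net outflow $q(W)$ from each atom $W$. So it has at most $n-1$ nonzero entries, each of absolute value at most $\|q\|_1/2$. Integrate over $t$. ∎

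**Lemma 4.2.** *Suppose that $y$ minimizes $\psi(y)+p^\top y$ over $Z$. Suppose also that some $x\in B$ has $\|x-y\|_1\le\mu$, and has exchange capacities $\tilde r(x,v,w)\le\mu$ in $B$ whenever $p(v)>p(w)$. Then $\|y-x^B\|_1\le n^4\mu$.*

**Proof.** Each level set of $p$ has slack at most $n^2\mu/4$ at $x$. Apply Lemma 2.2 to these sets. An exchange of size $\alpha$ lowers their total slack by at least $\alpha$ and moves $x$ by $2\alpha$. So we reach a base $b$ at which they are all tight, with $\|y-b\|_1\le n^3\mu$.

By Theorem 2.1, $y=x^{B+q}$ for $q=y-b$. Now use Lemma 4.1. ∎

### 4.2. Refine

**Lemma 4.3.** *Let $k$ be a constant. Given $x\in Z$ and $\Delta>0$ with $\|x-x^*\|_1\le\Delta$, we can find $y\in Z$ with $\|y-x^*\|_1\le\Delta/n^k$ using $O(n\log n)$ minimizations.*

**Proof.** Let $\nu(y)=\max_X(y(X)-f(X))$. Let $\eta$ be a small constant times $\Delta/n^{k+6}$, and let $E$ be the $\ell_1$-ball of radius $\eta$ in $Z$.

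We keep a polytope $P$, initially the box $\{y\in Z\mid\|y-x\|_\infty\le\Delta\}$, and a tolerance $t$, initially $0$. Run the volumetric method in $Z$ from a cube of side $O(\Delta)$ containing $P+E$. At its point $z$, make one minimization and take the first case that applies.

1. Some $X$ has $z(X)-f(X)>t+\eta$. Add $y(X)\le f(X)+t$ to $P$, and cut with $\chi_X$.
2. The ball $z+E$ misses $P$. Cut with a vector separating $P+E$ from $z$.
3. Let $y'$ minimize $\psi$ over $P\cap(z+E)$, and increase $t$ by $2\eta$, so that $\nu(y')\le t$. If $y'$ minimizes $\psi$ over $P$, return it.

   Otherwise, linear programming duality gives a nonconstant $q$ such that $y'$ minimizes $\psi(y)-q^\top y$ over $P$ and minimizes $q^\top y$ over $z+E$. Cut with $q$.

In case 3, each $y\in P$ with $\psi(y)\le\psi(y')$ has $q^\top y\le q^\top y'$, so the whole ball $y+E$ satisfies the cut.

Let $y_0$ be the cheapest point $y'$ found so far, or $x^*$ if there is none. It belongs to every version of $P$ so far, since $t$ never decreases. Hence $y_0+E$ satisfies all cuts made so far. By Lemma 3.1(c), the procedure returns a point $y$ after $O(n\log n)$ rounds, with $t=O(n^2\eta)$.

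Let $B$ be the intersection of $\mathrm B(f)$ with the box, so that $x^B=x^*$. Among the bases lying coordinatewise between $x^*$ and $y$, let $b$ be one nearest to $y$ in $\ell_1$-norm. Then $b\in B$. No exchange moves $b$ closer to $y$, so some set that is tight for $f$ contains all $v$ with $b(v)<y(v)$ and no $v$ with $b(v)>y(v)$. Therefore $\|b-y\|_1\le2\nu(y)\le2t$.

Every inequality of $P$ bounds the sum over a set $X$ and is valid for $B$. For the box inequalities, $X$ is a singleton or its complement. As $y$ is optimal over $P$, it minimizes $\psi(y)+p^\top y$ over $Z$, where $p$ is a nonnegative combination of the vectors $\chi_X$ of inequalities that are tight at $y$.

If $p(v)>p(w)$, one such $X$ contains $v$ and not $w$. In $B$ we then have $\tilde r(b,v,w)\le y(X)-b(X)\le2t$. Lemma 4.2 gives $\|y-x^*\|_1=O(n^6\eta)$. ∎

### 4.3. Estimating the Error

For $x\in Z$ and $\tau>0$, let $Y_v$ minimize $f(X)-x(X)+\tau|X|$ subject to $v\in X$. Put $D(x,\tau)=\{(v,w)\mid w\in Y_v\}$. This takes $n$ minimizations.

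**Lemma 4.4.** *Let $b$ be a base with $\|x-b\|_1\le\tau/2$, and let $v\ne w$. If $\tilde r(b,v,w)>2n\tau$, then $(v,w)\in D(x,\tau)$. If $(v,w)\in D(x,\tau)$, then $\tilde r(b,v,w)\ge\tau/2$.*

**Proof.** The function $e=f-x$ differs from $e_b$ by at most $\tau/4$. Comparing $Y_v$ with $V$ gives $e(Y_v)\le n\tau$, which proves the first claim.

For the second, let $v\in X$ and $w\in Y_v-X$. By submodularity and the choice of $Y_v$,
$$e(X)-e(X\cup Y_v)\ge e(X\cap Y_v)-e(Y_v)\ge\tau .$$
Hence $e_b(X)\ge\tau/2$. ∎

**Lemma 4.5.** *There is a constant $k_0\ge0$ with the following property. Given a base $x$, an expected $O(n\log n)$ minimizations find $\Delta$ with $\|x-x^*\|_1\le\Delta\le n^{k_0}\|x-x^*\|_1$.*

**Proof.** In the auxiliary network of $\varphi_x$, let $\beta$ be the largest bottleneck capacity of a negative cycle, or $0$ if there is none. It is finite, since arcs of infinite capacity have positive cost. We first show that
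$$\beta\le\|x-x^*\|_1\le8n^6\beta .$$

Each auxiliary capacity differs from its value at the optimum by at most $\|x-x^*\|_1$. For residual arcs this is Lemma 4.1 with $B$ a point. The optimum has no negative cycle, which gives the first inequality.

For the second, take $p$ giving nonnegative reduced cost to all arcs of capacity above $\beta$. Saturate the residual arcs of negative reduced cost. This moves the boundary by at most $4n^2\beta$, and Lemma 4.2 applies with $\mu=4n^2\beta$.

It remains to approximate $\beta$. With $n$ minimizations we find the smallest tight set containing each node. This gives all auxiliary arcs and decides whether $\beta=0$. Suppose that $\beta>0$, and make every arc of finite capacity a *candidate*.

Let $\mathcal N_\tau$ consist of the residual arcs of capacity at least $\tau$ and the jumping arcs $(w,v)$ with $(v,w)\in D(x,\tau)$. It contains every arc of capacity above $2n\tau$ and none of capacity below $\tau/2$. Put $\lambda=8n$, and compute the capacity $\rho$ of a uniformly random candidate.

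- If $\mathcal N_{\lambda^2\rho}$ has a negative cycle, then $\beta>2n\lambda\rho$. Discard the candidates outside $\mathcal N_{\lambda\rho}$.
- If $\mathcal N_{\rho/\lambda^2}$ has no negative cycle, then $\beta<\rho/(2\lambda)$. Discard the candidates in $\mathcal N_{\rho/\lambda}$.
- If neither holds, then $\rho/(2\lambda^2)\le\beta\le2n\lambda^2\rho$, and we stop.

No arc of capacity $\beta$ is ever discarded. Each round that does not stop discards either all candidates of capacity at most $\rho$ or all of capacity at least $\rho$. As in randomized selection, the expected number of rounds is $O(\log n)$. Each uses $O(n)$ minimizations. ∎

### 4.4. The Algorithm

Put $\theta=1/(4\kappa n)$. For a reflexive transitive relation $D$ on $V$, let
$$O(D)=\{y\in[0,1]^V\mid y(v)-y(w)\le\theta\text{ for }(v,w)\in D\}.$$
Throughout the algorithm we keep one further copy of the volumetric method in $\mathbf R^V$, started with $R=1$. In the steps below, $z$ and $\sigma$ refer to this copy.

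**Algorithm Guess and Refine**

**Step 0:** Let $x$ be a greedy base, and find $\Delta$ by Lemma 4.5. Whenever $\Delta=0$, return $\varphi_x$.

**Step 1:** Let $D$ be the transitive closure of $D(x,2\Delta)$. While some $(v,w)\in D$ has $z(v)-z(w)+\sigma(\chi_v-\chi_w)\ge\theta$, cut with $\chi_v-\chi_w$.

**Step 2:** Put $\bar z(w)=\max\{z(v)\mid(v,w)\in D\}$. Number the strong components of $D$ in increasing order of $\bar z$, breaking ties in accordance with $D$. Let $\pi(v)$ be the number of the component of $v$.

**Step 3:** Let $\hat x$ minimize $\psi$ subject to $\hat x(S)=f(S)$ for all level sets $S$ of $\pi$. Test by one minimization whether $\hat x$ is a base. If it is, find $\hat\Delta$ for it by Lemma 4.5, and replace $(x,\Delta)$ by $(\hat x,\hat\Delta)$ if $\hat\Delta<\Delta$.

**Step 4:** Replace $x$ by the output of Lemma 4.3 with $k=k_0+9$. Divide $\Delta$ by $n^k$ and go to Step 1.

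Write $r^*(v,w)=\tilde r(x^*,v,w)$. For every threshold, the pairs with $r^*$ above it form a transitive relation. Since $\|x-x^*\|_1\le\Delta$ throughout, Lemma 4.4 gives, for $v\ne w$,
$$r^*(v,w)>4n\Delta\ \Longrightarrow\ (v,w)\in D\ \Longrightarrow\ r^*(v,w)\ge\Delta .\tag{3}$$

In particular, $D$ grows from one iteration to the next. By Lemma 3.1(a), every cut in Step 1 is satisfied by $O(D)$, which contains $[0,\theta]^V$. So Step 1 makes $O(n\log n)$ cuts in all.

**Lemma 4.6.** *The algorithm stops after $O(n\log n)$ iterations.*

**Proof.** Call an iteration *exceptional* if one of the numbers $\min\{r^*(v,w),r^*(w,v)\}$ lies in $[\Delta,4n^5\Delta]$ at its start. Thresholds on these numbers define nested partitions of $V$, so the numbers take at most $n-1$ distinct values. The intervals of different iterations are disjoint. Hence at most $n-1$ iterations are exceptional.

Consider any other iteration. We show that either it is the last, or the next Step 1 makes a cut. Let $\tau$ be the largest $r^*(v,w)$ with $\pi(v)>\pi(w)$, or $0$ if there is no such pair. These pairs are not in $D$, so $\tau\le4n\Delta$. Each level set of $\pi$ has slack at most $n^2\tau/4$ at $x^*$.

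By (3), a set that splits a strong component of $D$ has slack more than $4n^5\Delta$ at $x^*$. Therefore $x^*$ minimizes $\psi$ over the affine space $B$ of vectors with the same component sums as $x^*$. This space is a base polyhedron. The space in Step 3 is $B+q$ for some $q$ with $\|q\|_1\le n^3\tau$. By Lemma 4.1,
$$\|\hat x-x^*\|_1\le n^4\tau\le4n^5\Delta .$$

Thus $\hat x$ satisfies the constraint of every set that splits a component. On the other sets it agrees with a greedy base for $\pi$. So $\hat x$ is a base, and Step 3 ends with $\Delta\le n^{k_0+4}\tau$.

If the algorithm does not stop, then $\tau>0$ and Step 4 ends with $4n\Delta<\tau$. By (3), a pair $(v,w)$ attaining $\tau$ belongs to the next relation $D$.

At the end of the current Step 1 we have $z\le\bar z\le z+\theta$. So $\pi(v)>\pi(w)$ implies $z(v)-z(w)\ge-\theta$. Moreover, the current $O(D)$ contains both $0$ and the indicator vector of $\{v'\mid(v,v')\in D\}$. Its width in the direction $\chi_v-\chi_w$ is therefore at least $1$. Lemma 3.1(b) gives $\sigma(\chi_v-\chi_w)\ge2\theta$, and the next Step 1 makes a cut. ∎

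All linear programs solved above have size polynomial in $n$ and matrices with entries $0,\pm1$. They can be solved in a number of operations polynomial in $n$, by [22] for rational data and by [24] in the real-number model. Lemmas 4.3, 4.5 and 4.6 now give the following.

**Theorem 4.7.** *Let $f:2^V\to\mathbf R$ be submodular, let the costs be integers, and suppose that $f-x$ can be minimized as above for arbitrary $x$. A Las Vegas algorithm solves the submodular flow problem with an expected $O(n^2\log^2n)$ minimizations, $O(n^2\log n)$ evaluations, and an expected number of other operations polynomial in $n$.* ∎

## 5. Separable Convex Objective Functions

We return to a general base polyhedron with chain computations of time $T$, and assume that a feasible flow exists. Let arc $a$ have a convex cost $g_a$ on $[l(a),u(a)]$, with slopes in $[-G,G]$. Let $g_a^{\dashv}$ and $g_a^{\vdash}$ be its left and right derivatives, with $g_a^{\dashv}(l(a))=-\infty$ and $g_a^{\vdash}(u(a))=+\infty$. We assume that the least minimizer $\lambda_a(\alpha)$ of $g_a(\xi)-\alpha\xi$ can be found in constant time.

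A feasible flow $\varphi$ is *$\iota$-optimal* if there is a potential $p$ whose level sets are tight for $\partial\varphi$ and which satisfies
$$g_a^{\dashv}(\varphi(a))-\iota\le p(w)-p(v)\le g_a^{\vdash}(\varphi(a))+\iota\qquad\text{for all }a=(v,w).$$
The algorithms of [14] spend $O(n^4h)$ time on each halving of $\iota$.

Scale so that $\iota=1$. Replace $g_a$ by the convex function that has slope $j$ on $[\lambda_a(j),\lambda_a(j+1)]$ for each integer $j$. Slopes change by at most $1$, so an optimum of the new instance is $1$-optimal for the old one.

The new instance is a linear one with a parallel arc for each piece. We do not build these arcs. The correctness of Algorithm Potential does not depend on their number, and the algorithm needs only the total flow on the pieces of each arc. For $a=(v,w)$ and $\tau=p(w)-p(v)$, the totals that are complementary to $p$ form the interval
$$\bigl[\lambda_a(\lceil\tau\rceil),\ \lambda_a(\lfloor\tau\rfloor+1)\bigr].\tag{4}$$
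So Theorem 3.5 gives an optimal potential $p$ in expected time $O((nT+n^{\omega+1})\log(nG))$, for $G\ge1$.

The optimal flows are those that satisfy the bounds (4) and whose boundary lies in the face of $\mathrm B(f)$ on which the level sets of $p$ are tight. A chain computation for this face takes one chain computation for $f$: order the nodes by decreasing $p$ and break ties by the given partition. Theorem 3.7, applied to this face with zero costs, finds such a flow.

**Theorem 5.1.** *For a feasible instance with separable convex costs whose slopes lie in $[-G,G]$, with $\lambda_a$ computable in constant time and $0<\iota\le G$, a Las Vegas algorithm finds an exactly feasible $\iota$-optimal flow in expected time $O((nT+n^{\omega+1})\log(nG/\iota))$.* ∎
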